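\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\mh}{\widehat{\mu}}
\newcommand{\vh}{\widehat{\varphi}}
\newcommand{\wb}{\overline{w}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Bounds for the Nystr\"{o}m Method\\ for Large and Small Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the worst-case error of the rank-$r$ Nystr\"{o}m approximation built from $m\ge r$ uniformly sampled columns of a bounded $N\times N$ kernel matrix. Mahdavi, Yang and Jin proved the Frobenius norm bound $O(N/(\Delta\sqrt m))$ when the normalized eigengap $\Delta$ is large. With no assumption on $\Delta$, we show that the error exceeds that of the best rank-$r$ approximation by $O(N\min\{1/\sqrt m,\,1/(\sqrt r\,m\Delta)\})$, and that the distance between the two approximations is $O(N\min\{1/\sqrt r,\,1/(r\Delta\sqrt m)\})$. Both rates are optimal up to absolute constants over matrices with eigengap at least $\Delta$, for every $\Delta\le 1/(2r)$. They follow from a bound that holds for all unitarily invariant norms at once and adapts to the spectrum. The proof combines a concentration inequality for each singular value of the sampling error with a relative perturbation argument that does not require this error to be smaller than the eigengap.
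\end{abstract}

\section{Introduction}

The Nystr\"{o}m method \citep{williams} replaces a kernel matrix $K\in\R^{N\times N}$ by a matrix $\Kh_r$ of rank at most $r$, computed from $m$ sampled columns. Its natural benchmark is the best rank-$r$ approximation $K_r$, and there are two ways to make the comparison. One is the \emph{additional error} $\|K-\Kh_r\|-\|K-K_r\|$. The other is the \emph{distance} $\|K_r-\Kh_r\|$, which is at least as large. \citet{mahdavi} showed that both are $O(N/(\Delta\sqrt m))$ in Frobenius norm, provided that the normalized eigengap $\Delta=(\lambda_r-\lambda_{r+1})/N$ exceeds a multiple of $1/\sqrt m$. We remove this condition, reduce the bound on the distance by a factor of order $r$, and reduce the bound on the additional error by a factor of order $\sqrt{rm}$. We also prove matching lower bounds and extend the analysis to every unitarily invariant norm.

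Section~\ref{sec:background} compares these results with the bounds available for the Nystr\"{o}m method and for principal component analysis (PCA). Section~\ref{sec:bounds} develops the upper bounds (Theorem~\ref{thm:main} and Corollary~\ref{cor:upper}) and the lower bounds (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Background and Motivation}
\label{sec:background}

Let $K$ be positive semidefinite, with $K_{i,i}\le1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. In this section the failure probability $\delta$ is treated as a constant. The analysis of \citet{drineas}, carried over to uniform sampling by \citet{kumar}, gives an additional error of $O(N/\sqrt m)$ in spectral norm and $O(N(r/m)^{1/4})$ in Frobenius norm. The main theorem of \citet{mahdavi}, with its constants written out, says that with probability $1-\delta$,
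\begin{equation}\label{eq:old}
\|K_r-\Kh_r\|_F\le\frac{24N\ln(2/\delta)}{\Delta\sqrt m}
\qquad\text{if}\qquad \Delta>\frac{12\ln(2/\delta)}{\sqrt m}.
\end{equation}
Since $\tr K\le N$, we always have $\Delta\le1/r$. Thus (\ref{eq:old}) needs $m=\Omega(r^2)$ columns, and its right-hand side is $\Omega(Nr/\sqrt m)$.

Much of the later work concerns other approximations. For the Nystr\"{o}m method without rank truncation, \citet{jin} give the spectral norm bound $\lambda_{r+1}+O(N^2/(m\lambda_r))$, \citet{gittens} give bounds that depend on the coherence of the leading eigenvectors, and \citet{wang} give lower bounds. \citet{tropp17} truncate after the full approximation has been formed, which produces a different matrix from $\Kh_r$. \citet{bhattacharjee} prove spectral norm bounds for a truncated approximation of indefinite matrices and use them to approximate eigenvectors.

The strongest results we know of for $\Kh_r$ itself come from kernel PCA. \citet{rudi} bound quantities equivalent to the Schatten norms of $K-\Kh_r$, but their bounds do not tend to the optimal error as $m$ grows. The additional error in trace norm is $N$ times the excess reconstruction error of kernel PCA, for which fast rates go back to \citet{blanchard}. Proposition~2.2 of \citet{reiss} shows that this additional error is
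\begin{equation}\label{eq:pca}
O\left(N\min\left\{\sqrt{\frac rm},\ \frac1{m\Delta}\right\}\right),
\end{equation}
and the same paper has finer trace norm bounds for sub-Gaussian data. Each eigenvalue of $K-\Kh_r$ is at least the corresponding eigenvalue of $K-K_r$, so (\ref{eq:pca}) also bounds the additional error in the Frobenius and spectral norms. A rate of $1/m$ for fixed $r$ and $\Delta$ is therefore implicit in the literature. What these results leave open is the following.

\medskip
\emph{How large can the additional error and the distance be, as joint functions of the rank, the eigengap and the number of sampled columns?}
\medskip

For the Frobenius norm, we prove
\begin{align}
\|K-\Kh_r\|_F-\|K-K_r\|_F&=O\left(N\min\left\{\frac1{\sqrt m},\ \frac1{\sqrt r\,m\Delta}\right\}\right),\label{eq:new1}\\
\|K_r-\Kh_r\|_F&=O\left(N\min\left\{\frac1{\sqrt r},\ \frac1{r\Delta\sqrt m}\right\}\right),\label{eq:new2}
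\end{align}
together with lower bounds of the same order. There are no hidden logarithms, and the only condition on the sample size is $m\ge r$. Bound (\ref{eq:new1}) is smaller than (\ref{eq:pca}) by a factor $\sqrt r$ in both regimes, and in spectral norm our gain over (\ref{eq:pca}) is $r/\ln(2r)$. Bound (\ref{eq:new2}) is smaller than (\ref{eq:old}) by a factor $r$. For a given matrix, Theorem~\ref{thm:main} can be much stronger than these worst-case rates, because it depends on the relative eigengap $1-\lambda_{r+1}/\lambda_r$.

We consider uniform sampling, with or without replacement, and assume neither incoherence nor sub-Gaussianity. The lower bounds concern $\Kh_r$ under this sampling scheme. They do not rule out better rates for other algorithms.

\section{Error Bounds for the Nystr\"{o}m Method}
\label{sec:bounds}

Let $K\in\R^{N\times N}$ be positive semidefinite with $K_{i,i}\le1$, let $1\le r\le m<N$, and assume $\lambda_r>0$. Draw $m$ indices uniformly from $[N]$, with or without replacement. Let $K_b\in\R^{N\times m}$ hold the sampled columns, and let $\Kh\in\R^{m\times m}$ hold the sampled rows of $K_b$. If $(\lh_i,\mathbf u_i)$ are the eigenpairs of $\Kh$ in decreasing order, then
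\[
\Kh_r=K_b\Wh K_b^\top,\qquad \Wh=\sum_{i\le r:\ \lh_i>0}\lh_i^{-1}\mathbf u_i\mathbf u_i^\top .
\]
Ties between eigenvalues may be broken arbitrarily, both here and in $K_r$. We write
\[
\mu_i=\lambda_i/N,\qquad \mu=\mu_r,\qquad \nu=\mu_{r+1},\qquad \Delta=\mu-\nu,
\]
so that $\sum_i\mu_i\le1$ and $0\le\Delta\le\mu\le1/r$. We read $1/0$ as $\infty$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The eigenvalues $\lambda_j(A)$ and singular values $s_j(A)$ of a matrix $A$ are listed in decreasing order, and $s_j(A)=0$ beyond the size of $A$. We write $A_+$ for the positive part of a symmetric matrix, $\|A\|_2$ for the spectral norm, $\|A\|_{S_p}$ for the Schatten $p$-norm, $\|A\|_{(k)}=\sum_{j\le k}s_j(A)$ for the Ky Fan norm, and $\ui{A}$ for a unitarily invariant norm on $\R^{N\times N}$. Smaller matrices are padded with zeros. Besides the minimax principle and Weyl's inequalities, we use two standard facts \citep{bhatia}.
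\begin{itemize}
\item \emph{Ky Fan dominance.} If $\|A\|_{(k)}\le\|B\|_{(k)}$ for all $k$, then $\ui A\le\ui B$.
\item \emph{Lidskii's inequality.} For symmetric $A,B$ and any set $\mathcal I$ of $k$ indices, $\sum_{j\in\mathcal I}\lambda_j(A+B)\le\sum_{j\in\mathcal I}\lambda_j(A)+\|B\|_{(k)}$.
\end{itemize}

\subsection{Preliminaries}

We use the integral operators of \citet{mahdavi}, written in coordinates. Let $\psi_1,\dots,\psi_N\in\R^{N+r}$ be the columns of $K^{1/2}$, each extended by $r$ zeros. Then $\psi_i^\top\psi_j=K_{i,j}$ and $\|\psi_i\|\le1$. The extra coordinates will take care of the case $\rank\Kh<r$. With $\widehat\psi_1,\dots,\widehat\psi_m$ denoting the sampled vectors, set
\[
L_N=\frac1N\sum_{i=1}^N\psi_i\psi_i^\top=\frac KN\oplus0,\qquad
L_m=\frac1m\sum_{i=1}^m\widehat\psi_i\widehat\psi_i^\top .
\]
Their eigenvalues are $\mu_i$ and $\mh_i=\lh_i/m$, followed by zeros. As in \citet{rudi}, we measure the sampling error at a scale $t>0$ by
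\[
Z(t)=(L_N+tI)^{-1/2}(L_m-L_N)(L_N+tI)^{-1/2}.
\]

\begin{lemma}\label{lem:tools}
(a) \citep[Lemma 3.4]{tropp12} Independent bounded random symmetric matrices $\xi_i$ satisfy $\E\tr\exp(\sum_i\xi_i)\le\tr\exp(\sum_i\log\E e^{\xi_i})$.

(b) (\citealp[Theorem 4]{hoeffding}; see \citealp{gross}, for matrices) Let $f$ be a continuous convex function, and let $S$ be the sum of $m$ uniform draws from a finite list of matrices. Then $\E f(S)$ for draws without replacement is at most $\E f(S)$ for draws with replacement.
\end{lemma}

A bound on $\|Z(t)\|_2$ alone would cost a logarithm in the error and in the sample size. We therefore control each singular value separately, at its own scale. Fix $\delta\in(0,1)$ and define
\begin{equation}\label{eq:omega}
d=\min\left\{m,\ \sum_{i=1}^N\frac{\lambda_i}{\lambda_i+\lambda_r}\right\},\qquad
\omega_j=\frac1m\ln\frac{4d}{j\delta},\quad j\in[r].
\end{equation}
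We have $r/2\le d\le1/\mu$, and hence $m\omega_j\ge\ln2$. Let $j'$ be the largest of the numbers $1,2,4,\dots$ that does not exceed $j$, and put
\[
w_j=8\omega_{j'}\le16\omega_j,\qquad t_j=\max\{\mu,4w_j\},\qquad \varepsilon_j=\sqrt{w_j/t_j}\le\tfrac12 .
\]
The next proof adapts the intrinsic dimension argument of \citet{minsker} so that it counts large eigenvalues.

\begin{thm}\label{thm:conc}
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
s_j(Z(t_j))\le\varepsilon_j\qquad\text{for all } j\in[r].
\end{equation}
\end{thm}

\begin{proof}
Since $s_j\le s_{j'}$, it suffices to treat the indices $j=1,2,4,\dots$ in $[r]$. Fix one, write $t=t_j$ and $\varepsilon=\varepsilon_j$, and let $\Sigma=L_N(L_N+tI)^{-1}$. Then $0\preceq\Sigma\preceq I$. Also $\tr\Sigma\le d$, because $t\ge\mu$ and $t\ge1/m$.

First suppose that the draws are independent. Let $y_i=(L_N+tI)^{-1/2}\widehat\psi_i$ and $\xi_i=t(y_iy_i^\top-\Sigma)$, so that $\E\xi_i=0$ and $\sum_i\xi_i=mtZ(t)$. From $t\|y_i\|^2\le1$ we get $\|\xi_i\|_2\le1$ and $\E\xi_i^2\preceq t\Sigma$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\log\E e^{\pm\varepsilon\xi_i/2}\preceq\varepsilon^2t\Sigma/4$. Put $v=mt\varepsilon^2/4=2m\omega_j$. By Lemma~\ref{lem:tools}(a) and the convexity of the exponential,
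\[
\E\tr\big[\cosh\big(\varepsilon mtZ(t)/2\big)-I\big]\le\tr\big(e^{v\Sigma}-I\big)\le d\,(e^v-1).
\]
As $\tr\cosh$ is convex, Lemma~\ref{lem:tools}(b) extends this bound to sampling without replacement.

If $s_j(Z(t))>\varepsilon$, the trace on the left is at least $j(\cosh 2v-1)$. Markov's inequality bounds the probability of this event by
\[
\frac dj\cdot\frac{e^v-1}{\cosh2v-1}
=\frac dj\cdot\frac{2e^{-v}}{(1+e^{-v})(1-e^{-2v})}
\le\frac{2d}{j}e^{-v}=\frac{j\delta^2}{8d},
\]
where we used $e^{-v}\le1/2$. The sum over $j=1,2,4,\ldots\le r$ is at most $r\delta^2/(4d)\le\delta$.
\end{proof}

\subsection{Expressing the Approximation Error by Projections}

Let $\varphi_1,\dots,\varphi_r$ be the eigenvectors that define $K_r$, extended by zeros. Let $\widehat\Psi=(\widehat\psi_1,\dots,\widehat\psi_m)$. For $\lh_i>0$, the vectors $\vh_i=\lh_i^{-1/2}\widehat\Psi\mathbf u_i$ are orthonormal eigenvectors of $L_m$. For those $i\le r$ with $\lh_i=0$, choose orthonormal $\vh_i$ supported on the $r$ extra coordinates. Complete these vectors to an ordered orthonormal eigenbasis $\vh_1,\dots,\vh_{N+r}$ of $L_m$, and define
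\[
H=\sum_{i=1}^r\varphi_i\varphi_i^\top,\qquad \Hh=\sum_{i=1}^r\vh_i\vh_i^\top,\qquad Q=I-H,\qquad \Qh=I-\Hh .
\]
Finally, let $U_1=(\vh_1,\dots,\vh_r)$, $U_2=(\vh_{r+1},\dots,\vh_{N+r})$, and $L_{ij}=U_i^\top L_NU_j$ for $i,j\in\{1,2\}$. The two identities below are Proposition~1 of \citet{mahdavi}, extended to the case $\lh_r=0$.

\begin{prop}\label{prop:proj}
We have $K_r\oplus0=NL_N^{1/2}HL_N^{1/2}$ and $\Kh_r\oplus0=NL_N^{1/2}\Hh L_N^{1/2}$. The matrices $K-\Kh_r$ and $NL_{22}$ have the same eigenvalues.
\end{prop}

\begin{proof}
The first identity follows from the definition of $K_r$. Let $\Psi=(\psi_1,\dots,\psi_N)$. Then $K_b=\Psi^\top\widehat\Psi$, and so $\Kh_r=\Psi^\top\widehat\Psi\Wh\widehat\Psi^\top\Psi=\Psi^\top\Hh\Psi$, because $\Psi^\top$ annihilates the extra coordinates. This is the second identity. It implies $(K-\Kh_r)\oplus0=NAA^\top$ with $A=L_N^{1/2}U_2$, and $A^\top A=L_{22}$.
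\end{proof}

This already shows that an additional Frobenius error of $O(N/\sqrt m)$ needs no eigengap. Indeed, $\Hh L_m$ is a best rank-$r$ approximation of $L_m$, so
\[
\|\Qh L_m\Qh\|_F\le\|L_m-HL_N\|_F\le\|QL_N\|_F+\|L_m-L_N\|_F .
\]
Hence $\|K-\Kh_r\|_F=N\|\Qh L_N\Qh\|_F\le\|K-K_r\|_F+2N\|L_m-L_N\|_F$, and the last term has expectation at most $2N/\sqrt m$. The sharp dependence on the eigengap requires a finer argument.

\subsection{Bounding the Errors by Relative Perturbation Theory}

We do not assume that the sampling error is smaller than the eigengap, so the spectra of $L_{11}$ and $L_{22}$ may overlap. The next lemma limits how many eigenvalues can be displaced by a given amount. It also bounds the coupling between the two blocks. Put
\[
h_j=\varepsilon_jt_j=\max\{\sqrt{\mu w_j},\,2w_j\}.
\]

\begin{lemma}\label{lem:count}
Assume (\ref{eq:event}). For every $j\in[r]$ the following hold.
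\begin{itemize}
\item[(a)] $\mh_{r+j}\le\nu+2h_j$.
\item[(b)] At most $2j-2$ eigenvalues of $L_{22}$ exceed $\nu+8h_j$, and at most $2j-2$ eigenvalues of $L_{11}$ are below $\mu-4h_j$.
\item[(c)] $s_j\big((L_{11}+\mu I)^{-1/2}L_{12}(L_{22}+\mu I)^{-1/2}\big)^2\le4w_j/\mu$.
\end{itemize}
\end{lemma}

Appendix A contains the proof. We combine this lemma with a quadratic residual bound. The use of Schur complements for such bounds follows \citet{mathias}; see \citet{massey} for related majorization results. The version below allows the spectra to overlap and involves only the normalized off-diagonal block, so the large eigenvalues of $K$ do not inflate the bound.

\begin{lemma}\label{lem:residual}
Let $B=\left(\begin{smallmatrix}B_{11}&B_{12}\\B_{12}^\top&B_{22}\end{smallmatrix}\right)$ be positive definite, with diagonal blocks of sizes $r$ and $N$, and let $\Gamma=B_{11}^{-1/2}B_{12}B_{22}^{-1/2}$. For all $0<\beta<\alpha$ and $l\in[N]$,
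\begin{align*}
\sum_{j=1}^l\big(\lambda_j(B_{22})-\lambda_{r+j}(B)\big)
&\le\|(\alpha I-B_{11})_+\|_{(l)}+\|(B_{22}-\beta I)_+\|_{(l)}\\
&\qquad+\frac{\alpha\beta}{\alpha-\beta}\|\Gamma^\top\Gamma\|_{(l)}.
\end{align*}
\end{lemma}

To state the resulting bounds, define for $w>0$
\begin{equation}\label{eq:ab}
\begin{gathered}
\theta(w)=\min\left\{1,\frac{\sqrt{\mu w}}{\Delta}\right\},\\
a(w)=w+\theta(w)\sqrt{\mu w},\qquad b(w)=w+\theta(w)\sqrt{\mu\nu},
\end{gathered}
\end{equation}
and let $\wb_k=\frac1k\sum_{j\le k}w_j$. The quantity $\theta$ plays the role of the angle between the exact and the sampled leading eigenspaces.

\begin{thm}\label{thm:add}
Assume (\ref{eq:event}). For $l\in[N]$ and $k=\min\{l,r\}$,
\[
\|K-\Kh_r\|_{(l)}\le\|K-K_r\|_{(l)}+CNk\,a(\wb_k).
\]
\end{thm}

Lemma~\ref{lem:residual} and Theorem~\ref{thm:add} are proved in Appendix B. The corresponding statement for the distance is proved in Appendix C.

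\begin{thm}\label{thm:dist}
Assume (\ref{eq:event}). For $l\in[N]$ and $k=\min\{l,r\}$,
\[
\|K_r-\Kh_r\|_{(l)}\le CNk\,b(\wb_k).
\]
\end{thm}

Theorems~\ref{thm:conc}, \ref{thm:add} and~\ref{thm:dist} together give our main result.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, and define $\omega_j$, $a$ and $b$ by (\ref{eq:omega}) and (\ref{eq:ab}). With probability at least $1-\delta$, every unitarily invariant norm satisfies
\begin{align*}
\ui{K-\Kh_r}&\le\ui{K-K_r}+CN\,\ui{\diag\big(a(\omega_1),\dots,a(\omega_r)\big)},\\
\ui{K_r-\Kh_r}&\le CN\,\ui{\diag\big(b(\omega_1),\dots,b(\omega_r)\big)}.
\end{align*}
\end{thm}

\begin{proof}
Work on the event (\ref{eq:event}). Since $\sum_{j\le k}\ln(k/j)\le k$ and $m\omega_k\ge\ln2$, we have $\wb_k\le16(\omega_k+1/m)\le40\omega_k$. Each $f\in\{a,b\}$ is increasing and satisfies
\begin{equation}\label{eq:homog}
f(zw)\le zf(w)\qquad\text{for } z\ge1 .
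\end{equation}
Therefore $kf(\wb_k)\le40kf(\omega_k)\le40\sum_{j\le k}f(\omega_j)$. Let $D_f=\diag(f(\omega_1),\dots,f(\omega_r))$ and $\Lambda=\diag(\lambda_{r+1},\dots,\lambda_N)$, both padded with zeros. Their diagonals are nonnegative and nonincreasing. So Theorems~\ref{thm:add} and~\ref{thm:dist} give, for all $l$,
\[
\|K-\Kh_r\|_{(l)}\le\|\Lambda+CND_a\|_{(l)},\qquad \|K_r-\Kh_r\|_{(l)}\le\|CND_b\|_{(l)} .
\]
Ky Fan dominance and the triangle inequality complete the proof.
\end{proof}

The theorem implies bounds that depend on $K$ only through $\Delta$.

\begin{cor}\label{cor:upper}
Let $\kappa_p=\min\{p,\ln(2r)\}$. With probability at least $1-\delta$, for all $1\le p\le\infty$,
\begin{align*}
\|K-\Kh_r\|_{S_p}-\|K-K_r\|_{S_p}&\le C\kappa_p\ln(4/\delta)\,Nr^{1/p}\min\left\{\frac1{\sqrt{rm}},\frac1{rm\Delta}\right\},\\
\|K_r-\Kh_r\|_{S_p}&\le C\kappa_p\ln(4/\delta)\,Nr^{1/p-1}\min\left\{1,\frac1{\Delta\sqrt{rm}}\right\}.
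\end{align*}
The same bounds hold in expectation without the factor $\ln(4/\delta)$.
\end{cor}

\begin{proof}
We have $\omega_j\le(1+\log_2(r/j))\omega_r$, and for finite $p$,
\[
\frac1r\sum_{j\le r}\ln^p(r/j)\le\int_0^1\ln^p(1/x)\,dx\le p^p .
\]
Together with $\ln(r/j)\le\ln r$ and (\ref{eq:homog}), this gives
\begin{equation}\label{eq:schatten}
\|D_f\|_{S_p}\le C\kappa_p\,r^{1/p}f(\omega_r),\qquad f\in\{a,b\}.
\end{equation}
Let $\ell=\ln(4/\delta)\ge1$, $x=r\mu\in(0,1]$, and $\vartheta=\min\{1,1/(\Delta\sqrt{rm})\}$. From $d\le1/\mu$ and $x\ln(1/x)\le1-x$ we obtain
\[
\mu\omega_r\le\frac{x\ell+x\ln(1/x)}{rm}\le\frac{\ell}{rm}.
\]
It follows that $\theta(\omega_r)\le\sqrt\ell\,\vartheta$ and, since $\Delta\le\mu$, that $\omega_r\le\ell/(rm\Delta)$. From $d\le m$ we also get $\omega_r\le(\ell+\ln(m/r))/m\le2\ell/\sqrt{rm}$. Thus $\omega_r\le2\ell\vartheta/\sqrt{rm}$. Using $m\ge r$ and $\sqrt{\mu\nu}\le1/r$, we conclude that
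\[
a(\omega_r)\le\frac{3\ell\vartheta}{\sqrt{rm}},\qquad b(\omega_r)\le\frac{3\ell\vartheta}{r}.
\]
Substituting into (\ref{eq:schatten}) proves the tail bounds, and integrating them gives the bounds in expectation.
\end{proof}

Taking $p=2$ gives (\ref{eq:new1}) and (\ref{eq:new2}). For $p=1$, the first inequality recovers the known bound (\ref{eq:pca}).

\paragraph{Remark}
Two examples show how Theorem~\ref{thm:main} adapts to the spectrum. If $\lambda_{r+1}\le\lambda_r/2$, then $a(w)\le3w$. By (\ref{eq:schatten}), the additional Frobenius error is then at most $CN\sqrt r\,m^{-1}\ln(4d/(r\delta))$, however small $\Delta$ is. Next, consider the power law spectra that \citet{mahdavi} proposed for further study. Suppose that $\mu_i=\Theta(i^{-\tau})$ for a fixed $\tau>1$, that $N\ge2r$, and that $\delta$ is constant. Then $d=O(r)$ and $\|K-K_r\|_F=\Theta(Nr^{1/2-\tau})$. Since $a(w)\le w+\sqrt{\mu w}$, we obtain the relative error bound
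\[
\|K-\Kh_r\|_F\le\left(1+O\big(\sqrt{r^\tau/m}\,\big)\right)\|K-K_r\|_F\qquad\text{for } m\ge r^\tau,
\]
with no eigengap or incoherence assumption.

\subsection{Bounding the Errors from Below}

One family of matrices gives lower bounds for both errors and for all norms.

\begin{thm}\label{thm:lower}
Let $N\ge2m$, let $\rho\in[1/m,1/r]$ be such that $N\rho/2$ is an integer, and let $0<\Delta\le\rho/2$. There is a positive semidefinite $K$ with $K_{i,i}\le1$, $\mu=(\rho+\Delta)/2$, $\nu=(\rho-\Delta)/2$ and $d\le r$ that has the following properties.
\begin{itemize}
\item[(a)] With probability at least $c$, every unitarily invariant norm satisfies
\begin{align*}
\ui{K-\Kh_r}-\ui{K-K_r}&\ge cN\Delta\,\theta(1/m)^2\,\ui{I_r},\\
\ui{K_r-\Kh_r}&\ge cN\mu\,\theta(1/m)\,\ui{I_r}.
\end{align*}
\item[(b)] Suppose that sampling is with replacement and $m\rho\ge C\ln(2r)$. With probability at least $c$, both inequalities hold for the spectral norm with $\theta(\ln(2r)/m)$ in place of $\theta(1/m)$.
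\end{itemize}
\end{thm}

The proof is in Appendix D. For these matrices and $w\le\rho$, we have $b(w)=\Theta(\mu\theta(w))$, and also $a(w)=\Theta(\Delta\theta(w)^2)$ when $\Delta\ge\sqrt{\mu w}$. Part (b) therefore shows that the logarithm of $r$ in $\omega_1$ cannot be dropped from Theorem~\ref{thm:main}. Part (a) settles the question of Section~\ref{sec:background}.

\begin{cor}\label{cor:sharp}
Let $m\ge r$, let $N\ge2m$ be a multiple of $2r$, and let $0\le\Delta_0\le1/(2r)$. Take suprema over all positive semidefinite $K\in\R^{N\times N}$ with $K_{i,i}\le1$, $\lambda_r>0$ and $\Delta\ge\Delta_0$. Then, with absolute implied constants,
\begin{align*}
\sup_K\ \E\big[\|K-\Kh_r\|_F-\|K-K_r\|_F\big]&=\Theta\left(N\min\left\{\frac1{\sqrt m},\frac1{\sqrt r\,m\Delta_0}\right\}\right),\\
\sup_K\ \E\|K_r-\Kh_r\|_F&=\Theta\left(N\min\left\{\frac1{\sqrt r},\frac1{r\Delta_0\sqrt m}\right\}\right).
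\end{align*}
More generally, the expectation bounds of Corollary~\ref{cor:upper}, evaluated at $\Delta_0$, are attained over this class up to a factor $C\kappa_p$.
\end{cor}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:upper}. For the lower bounds, apply Theorem~\ref{thm:lower}(a) with $\rho=1/r$ and $\Delta=\max\{\Delta_0,1/(2\sqrt{rm})\}\le\rho/2$. Then $\mu\ge1/(2r)$ and $\theta(1/m)\ge1/(2\Delta\sqrt{rm})$, so
\[
\Delta\,\theta(1/m)^2\ge\frac1{4rm\Delta},\qquad \mu\,\theta(1/m)\ge\frac1{4r\Delta\sqrt{rm}}.
\]
The claim follows because $1/\Delta\ge\min\{\sqrt{rm},1/\Delta_0\}$, $\|I_r\|_{S_p}=r^{1/p}$, and both errors are always nonnegative.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have bounded the additional error of the rank-$r$ Nystr\"{o}m method, and its distance to the best rank-$r$ approximation, in every unitarily invariant norm and for every eigengap. For the Frobenius norm, and for each fixed Schatten norm with $p<\infty$, the worst-case dependence on the rank, the eigengap and the sample size is optimal for eigengaps up to $1/(2r)$. Our lower bounds do not cover eigengaps between $1/(2r)$ and the extreme value $1/r$, at which $K$ has rank $r$. We have also not determined the optimal dependence on $\delta$, or the exact error for each individual spectrum.

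\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:count}}

Fix $j\in[r]$. Write $t=t_j$, $\varepsilon=\varepsilon_j$ and $\|f\|_t^2=f^\top(L_N+tI)f$. By (\ref{eq:event}), there is a subspace of codimension $j-1$ on which $\|Z(t)x\|\le\varepsilon\|x\|$. Let $\mathcal S_j$ be its image under $(L_N+tI)^{-1/2}$. Then
\begin{equation}\label{eq:bilinear}
|f^\top(L_m-L_N)g|\le\varepsilon\|f\|_t\|g\|_t\qquad\text{for all } f\in\R^{N+r},\ g\in\mathcal S_j .
\end{equation}
In particular, every $g\in\mathcal S_j$ with $\|g\|=1$ satisfies
\begin{equation}\label{eq:form}
(1-\varepsilon)(g^\top L_Ng+t)\le g^\top L_mg+t\le(1+\varepsilon)(g^\top L_Ng+t).
\end{equation}

(a) The subspace $\mathcal S_j\cap\ran Q$ has codimension at most $r+j-1$, and $\mathcal S_j\cap\ran H$ has dimension at least $r+1-j$. By (\ref{eq:form}) and the minimax principle,
\begin{equation}\label{eq:eigs}
\mh_{r+j}+t\le(1+\varepsilon)(\nu+t),\qquad \mh_{r+1-j}+t\ge(1-\varepsilon)(\mu+t).
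\end{equation}
Since $\nu\le\mu\le t$, the first inequality gives (a).

(b) The vectors of $\mathcal S_j$ in the span of $\{\vh_i:i\ge r+j\}$ form a subspace of codimension at most $2j-2$ in $\ran\Qh$. For a unit vector $g$ in it, (\ref{eq:form}) and (\ref{eq:eigs}) give
\[
g^\top L_Ng\le\frac{1+\varepsilon}{1-\varepsilon}(\nu+t)-t\le\nu+4\varepsilon(\nu+t)\le\nu+8h_j .
\]
Likewise, the vectors of $\mathcal S_j$ in the span of $\{\vh_i:i\le r+1-j\}$ form a subspace of codimension at most $2j-2$ in $\ran\Hh$. Its unit vectors satisfy
\[
g^\top L_Ng\ge\frac{1-\varepsilon}{1+\varepsilon}(\mu+t)-t\ge\mu-2\varepsilon(\mu+t)\ge\mu-4h_j .
\]
Both counts follow from the minimax principle.

(c) Call the matrix in question $\Gamma$. For $i=1,2$, the matrix
\[
V_i=(L_N+\mu I)^{1/2}U_i(L_{ii}+\mu I)^{-1/2}
\]
has orthonormal columns. Because $U_1^\top U_2=0$ and $U_1^\top L_mU_2=0$,
\[
\Gamma=V_1^\top V_2=-V_1^\top Z(\mu)V_2 .
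\]
If $t_j=\mu$, the second expression gives $s_j(\Gamma)^2\le\varepsilon_j^2=w_j/\mu$. Otherwise $4w_j>\mu$, and the first expression gives $s_j(\Gamma)^2\le1<4w_j/\mu$. \qed

\section*{Appendix B: Proofs of Lemma~\ref{lem:residual} and Theorem~\ref{thm:add}}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
We separate the spectra of the diagonal blocks by shrinking the second block and enlarging the first. Let $F=B_{22}-(B_{22}-\beta I)_+$, so that $0\prec F\preceq\beta I$. As $F$ commutes with $B_{22}$, the matrix $J=I_r\oplus(FB_{22}^{-1})^{1/2}$ is a symmetric contraction. Hence $\lambda_i(JBJ)\le\lambda_i(B)$ for all $i$. Moreover,
\[
JBJ=\begin{pmatrix}B_{11}&G\\G^\top&F\end{pmatrix},\qquad G=B_{11}^{1/2}\Gamma F^{1/2}.
\]
Let $P=(\alpha I-B_{11})_+$ and $\gamma=1-\beta/\alpha$. For every $x>0$ we have $\max\{x,\alpha\}-\beta\ge\gamma x$, so $B_{11}+P-\beta I\succeq\gamma B_{11}$. Define
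\[
R=\gamma^{-1}G^\top B_{11}^{-1}G=\gamma^{-1}F^{1/2}\Gamma^\top\Gamma F^{1/2}.
\]
The matrix $\left(\begin{smallmatrix}\gamma B_{11}&G\\G^\top&R\end{smallmatrix}\right)$ has Schur complement zero and is thus positive semidefinite. Therefore
\[
JBJ+(P\oplus0)\succeq\beta I_r\oplus(F-R).
\]
Since $F-R\preceq\beta I$, the $(r+j)$-th eigenvalue of the right-hand side is $\lambda_j(F-R)$. Lidskii's inequality now gives
\[
\sum_{j\le l}\lambda_j(F-R)\le\sum_{j\le l}\lambda_{r+j}(B)+\|P\|_{(l)} .
\]
To finish, apply Lidskii's inequality to $B_{22}=(F-R)+R+(B_{22}-\beta I)_+$, and use $\|R\|_{(l)}\le(\beta/\gamma)\|\Gamma^\top\Gamma\|_{(l)}$ with $\beta/\gamma=\alpha\beta/(\alpha-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Write $\wb=\wb_k$. By Proposition~\ref{prop:proj}, we must show that
\[
\mathcal E:=\sum_{j\le l}\big(\lambda_j(L_{22})-\mu_{r+j}\big)\le Ck\,a(\wb).
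\]
Let $0<\eta\le\mu$. Apply Lemma~\ref{lem:residual} to $B=L_N+\mu I$, written in the basis $(\vh_i)$, with
\[
\beta=\mu+\nu+\eta\le3\mu,\qquad \alpha=\beta+\eta\le4\mu .
\]
All three matrices on the right-hand side of the lemma have rank at most $r$. For the middle one, this is because $\lambda_{r+1}(B_{22})\le\lambda_{r+1}(B)<\beta$ by interlacing. We may therefore replace $\|\cdot\|_{(l)}$ by $\|\cdot\|_{(k)}$ there. By Lemma~\ref{lem:count}(b),
\begin{align*}
s_{2j-1}\big((\alpha I-B_{11})_+\big)&\le(4h_j+2\eta-\Delta)_+,\\
s_{2j-1}\big((B_{22}-\beta I)_+\big)&\le(8h_j-\eta)_+ .
\end{align*}
Using $\|A\|_{(k)}\le2\sum_{j\le k}s_{2j-1}(A)$ and Lemma~\ref{lem:count}(c), we obtain
\begin{equation}\label{eq:eta}
\mathcal E\le2\sum_{j\le k}\big[(4h_j+2\eta-\Delta)_++(8h_j-\eta)_+\big]+\frac{48k\mu\wb}{\eta}.
\end{equation}

If $\Delta>\sqrt{\mu\wb}$, take $\eta=\Delta/3$. Since $(x-\eta)_+\le x^2/(4\eta)$, each of the two positive parts in (\ref{eq:eta}) is at most
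\[
(8h_j-\eta)_+\le16w_j+\big(8\sqrt{\mu w_j}-\eta\big)_+\le16w_j+16\mu w_j/\eta .
\]
Hence $\mathcal E\le Ck(\wb+\mu\wb/\Delta)=Ck\,a(\wb)$.

If $\Delta\le\sqrt{\mu\wb}$, take $\eta=\min\{\mu,\sqrt{\mu\wb}\}$. Then $\mu\wb/\eta=\max\{\wb,\sqrt{\mu\wb}\}$, and $\sum_{j\le k}h_j\le k(\sqrt{\mu\wb}+2\wb)$ by the Cauchy--Schwarz inequality. Hence $\mathcal E\le Ck(\wb+\sqrt{\mu\wb})=Ck\,a(\wb)$.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:dist}}

The matrix $K_r-\Kh_r$ has rank at most $2r$, so $\|K_r-\Kh_r\|_{(l)}\le2\|K_r-\Kh_r\|_{(k)}$, and we may assume $l=k\le r$. Write $\wb=\wb_k$ and $\theta=\theta(\wb)$. We use the unitarily invariant norm $\|A\|_{(k,2)}=(\sum_{j\le k}s_j(A)^2)^{1/2}$. Define
\[
Y=L_N^{1/2}H\Qh,\qquad M=\sum_{i\le r}\mu_i^{-1/2}\varphi_i\varphi_i^\top,\qquad y=\frac{\|Y\|_{(k,2)}}{\sqrt k}.
\]

\paragraph{Reduction to $Y$.}
Expanding $H-\Hh$ in blocks with respect to $H$ and $Q$ gives $H-\Hh=H\Qh H+H\Qh Q+Q\Qh H-Q\Hh Q$. Thus
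\[
L_N^{1/2}(H-\Hh)L_N^{1/2}=YY^\top+YQL_N^{1/2}+L_N^{1/2}QY^\top-L_N^{1/2}Q\Hh QL_N^{1/2}.
\]
We have $\|QL_N^{1/2}\|_2=\sqrt\nu$. Since $H$ and $\Hh$ have equal rank, $Q\Hh$ and $H\Qh$ have the same singular values, the sines of the principal angles. Also $H\Qh=MY$ and $\|M\|_2^2=1/\mu$. So the $j$-th singular value of the last term above is at most $(\nu/\mu)s_j(Y)^2\le s_j(Y)^2$. By Proposition~\ref{prop:proj} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:reduce}
\|K_r-\Kh_r\|_{(k)}\le2Nk\,(y^2+\sqrt\nu\,y).
\end{equation}

\paragraph{A bound without the eigengap.}
Since $Y^\top Y\preceq\Qh L_N\Qh$, Lemma~\ref{lem:count}(b) gives $s_{2j-1}(Y)^2\le\nu+8h_j\le5t_j$. Consequently,
\begin{equation}\label{eq:crude}
\sum_{j\le q}s_j(Y)^2\le10\sum_{j\le q}t_j\qquad\text{for all } q\le r .
\end{equation}
In particular, $y^2\le10(\mu+4\wb)$.

\paragraph{A bound with the eigengap.}
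Suppose that $\Delta>0$. Split $\Qh=Q_1+Q_2$, where $Q_1$ projects onto the span of those $\vh_i$ with $i>r$ and $\mh_i\le\nu+\Delta/2$.

Let $q=\min\{k,\rank Q_2\}$. For $j\le q$ we have $\mh_{r+j}>\nu+\Delta/2$, so $h_j>\Delta/4$ by Lemma~\ref{lem:count}(a). This implies $t_j\le16\mu^2w_j/\Delta^2$. Indeed, if $t_j=4w_j$, the claim follows from $\Delta\le\mu$, and if $t_j=\mu$, it follows from $\mu w_j=h_j^2>\Delta^2/16$. By (\ref{eq:crude}),
\begin{equation}\label{eq:q2}
\|YQ_2\|_{(k,2)}^2\le\sum_{j\le q}s_j(Y)^2\le\frac{160\,k\mu^2\wb}{\Delta^2}.
\end{equation}

For $Q_1$ we use a weighted form of the Sylvester equation argument of \citet{davis}. Let $X=M(L_m-L_N)Q_1$. We have $ML_NQ_1=YQ_1$ and $MQ_1=M^2YQ_1$, and $Q_1$ commutes with $L_m$. Hence
\[
X=M^2(YQ_1)(L_mQ_1)-YQ_1 .
\]
Since $\|M^2\|_2\|L_mQ_1\|_2\le(\mu-\Delta/2)/\mu$, it follows that
\begin{equation}\label{eq:q1}
\|YQ_1\|_{(k,2)}\le\frac{2\mu}{\Delta}\|X\|_{(k,2)} .
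\end{equation}
Fix $j\le k$, write $t=t_j$, and let $g$ be a unit vector in $\mathcal S_j\cap\ran Q_1$. Then $\|L_mg\|\le\mu\le t$, and (\ref{eq:form}) gives $\|g\|_t^2\le4t$. If $t=\mu$, then $\|Mf\|_t\le\sqrt2\|f\|$ for all $f$, so (\ref{eq:bilinear}) gives $\|Xg\|\le\varepsilon_j\sqrt{8t}=\sqrt{8w_j}$. If $t=4w_j$, then
\[
\|Xg\|\le\|ML_mg\|+\|L_N^{1/2}g\|\le\sqrt\mu+2\sqrt t\le6\sqrt{w_j}.
\]
The subspace $\mathcal S_j\cap\ran Q_1$ has codimension at most $j-1$ in $\ran Q_1$, and $X=XQ_1$. Thus $s_j(X)\le6\sqrt{w_j}$ in both cases, and $\|X\|_{(k,2)}\le6\sqrt{k\wb}$. With (\ref{eq:q2}) and (\ref{eq:q1}), this yields $y\le25\mu\sqrt{\wb}/\Delta$.

\paragraph{Combining the two bounds.}
Use the first bound when $\theta=1$ and the second when $\theta<1$. In either case $y^2\le C(\wb+\mu\theta^2)$, and so
\[
y^2+\sqrt\nu\,y\le C\big(\wb+\theta\sqrt{\mu\nu}+\mu\theta^2+\sqrt{\nu\wb}\big).
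\]
The first two terms in the parentheses add up to $b(\wb)$. For the third, if $\nu\le\mu/2$, then $\Delta\ge\mu/2$ and $\mu\theta^2\le4\wb$. Otherwise $\mu\theta^2\le\theta\sqrt{2\mu\nu}$. For the fourth, if $\wb\ge\mu$, then $\sqrt{\nu\wb}\le\wb$. Otherwise $\Delta\le\mu$ gives $\theta\ge\sqrt{\wb/\mu}$, and $\sqrt{\nu\wb}\le\theta\sqrt{\mu\nu}$. Hence $y^2+\sqrt\nu\,y\le Cb(\wb)$, and the theorem follows from (\ref{eq:reduce}). \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:lower}}

Let $e_1,\dots,e_r,e_1',\dots,e_r'$ be an orthonormal basis of $\R^{2r}$. Take $N\rho/2$ copies of each of the $2r$ unit vectors
\[
\psi_i^{\pm}=\sqrt{\mu/\rho}\;e_i\pm\sqrt{\nu/\rho}\;e_i',\qquad i\in[r],
\]
together with $N(1-r\rho)$ zero vectors, and let $K$ be their Gram matrix. Families with the same Gram matrix are isometric, so we may regard $L_N$, $L_m$ and $H$ as acting on $\R^{2r}$. Then $H=\sum_ie_ie_i^\top$ and $L_N=\nu I+\Delta H$. In particular $d\le r$ and $\ui{K-K_r}=N\nu\ui{I_r}$. The condition $\Delta\le\rho/2$ gives $\nu\ge\mu/3$ and $\sqrt{\mu\nu}\ge\rho/3$.

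Let $\Pi_0$ project onto the span of the $\vh_i$ with $i\le r$ and $\lh_i>0$. If its rank is below $r$, enlarge it by null vectors of $L_m$ in $\R^{2r}$ to a projection $\Pi_1$ of rank $r$. Otherwise put $\Pi_1=\Pi_0$. By Proposition~\ref{prop:proj} and $L_N\succeq\nu I$, for all $j$,
\begin{align}
s_j(K_r-\Kh_r)&\ge N\nu\,s_j(H-\Pi_0),\label{eq:low1}\\
s_j(K-\Kh_r)&\ge Ns_j(A),\quad\text{where } A=(I-\Pi_1)L_N(I-\Pi_1).\label{eq:low2}
\end{align}
The matrix $A$ has rank $r$. As $H$ and $\Pi_1$ have equal rank,
\begin{equation}\label{eq:A}
\tr A=r\nu+\frac\Delta2\|H-\Pi_1\|_F^2,\qquad \|A\|_2=\nu+\Delta\|H-\Pi_1\|_2^2 .
\end{equation}

It remains to show that $\Pi\in\{\Pi_0,\Pi_1\}$ is far from $H$. We use only the fact that $\Pi$ commutes with $L_m$, so the way ties are broken does not matter. Let $n_i^\pm$ count the draws of $\psi_i^\pm$, and put $D_i=n_i^+-n_i^-$. The matrix $L_m$ is block diagonal, and its block on the span of $e_i,e_i'$ has off-diagonal entry $z_i=\sqrt{\mu\nu}\,D_i/(\rho m)$. So the commutator $[L_m,H]=L_mH-HL_m$ has singular values $|z_i|\ge|D_i|/(3m)$, each appearing twice. Moreover,
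\[
[L_m,H]=[L_m-\nu I,\,H-\Pi],\qquad L_m-\nu I=\Delta H+(L_m-L_N).
\]
Weyl's inequalities for sums and products now give, for every $k\ge1$,
\begin{equation}\label{eq:comm}
s_{4k-3}([L_m,H])\le2\big(\Delta+s_k(L_m-L_N)\big)\,s_k(H-\Pi).
\end{equation}

\paragraph{Part (a).}
Each $D_i$ is a sum of $m$ draws from a population with values in $\{0,\pm1\}$, mean zero and variance $\rho$. Under either sampling scheme, using Lemma~\ref{lem:tools}(b) for the fourth moment,
\[
\E D_i^2\ge m\rho\,\frac{N-m}{N-1}\ge\frac{m\rho}2,\qquad \E D_i^4\le m\rho+3(m\rho)^2\le4(m\rho)^2 .
\]
By the Paley--Zygmund inequality, $|D_i|\ge\sqrt{m\rho}/2$ with probability at least $1/64$. The fraction of indices $i$ with this property lies in $[0,1]$ and has mean at least $1/64$. It is therefore at least $1/128$ with probability at least $1/128$. Let $k=\lceil r/512\rceil$, so that $4k-3\le\lceil r/128\rceil$. On the event just described, $s_{4k-3}([L_m,H])\ge\frac16\sqrt{\rho/m}$.

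Next, $\E\|L_m-L_N\|_F^2\le\E\|\widehat\psi_1\|^4/m=r\rho/m$ under either scheme. By Markov's inequality, outside an event of probability at most $1/256$,
\[
s_k(L_m-L_N)^2\le\frac{256\,r\rho}{km}\le\frac{C\rho}m .
\]
Both estimates hold with probability at least $1/256$, and then (\ref{eq:comm}) gives
\[
s_k(H-\Pi)\ge\frac{c\sqrt{\rho/m}}{\Delta+\sqrt{\rho/m}}\ge c\,\theta(1/m)\qquad\text{for }\Pi\in\{\Pi_0,\Pi_1\}.
\]
Since $r/512\le k\le r$, (\ref{eq:low1})--(\ref{eq:A}) imply
\[
\frac{\|K_r-\Kh_r\|_{(r)}}r\ge cN\mu\,\theta(1/m),\qquad
\frac{\|K-\Kh_r\|_{(r)}}r\ge N\nu+cN\Delta\,\theta(1/m)^2 .
\]
By Ky Fan dominance, $\ui T\ge r^{-1}\|T\|_{(r)}\ui{I_r}$ for every matrix $T$. This proves (a).

\paragraph{Part (b).}
We use the following special case of the theorem of \citet{montgomery}. There is an absolute constant $c_0>0$ such that, for $0\le s\le n$, a sum of $n$ independent random signs is at least $c_0\sqrt{ns}$ with probability at least $c_0e^{-s}$.

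Let $\ell=\ln(2r)$ and $c_1=1-e^{-c_0/2}$. For a constant $C_1\ge1$, assume $m\rho\ge16C_1^2\ell$, and let $\mathcal G$ be the event that all $2r$ counts satisfy $|n_i^\pm-m\rho/2|\le C_1\sqrt{m\rho\ell}$. By the Chernoff bound, $\mathcal G$ fails with probability at most $4r(2r)^{-2C_1^2/3}$. Choose $C_1$ so that this is at most $c_1/4$ for all $r$. On $\mathcal G$ we have $\|L_m-L_N\|_2\le2C_1\sqrt{\rho\ell/m}$, and all totals $n_i=n_i^++n_i^-$ are at least $m\rho/2\ge\ell$.

Given the totals, the $D_i$ are independent sums of $n_i$ random signs. Whenever all $n_i\ge m\rho/2$, the conditional probability that $\max_i|D_i|\ge c_0\sqrt{m\rho\ell/2}$ is at least $1-(1-c_0/(2r))^r\ge c_1$. So this event and $\mathcal G$ occur together with probability at least $c_1(1-c_1/4)-c_1/4\ge c_1/2$. In that case, (\ref{eq:comm}) with $k=1$ gives $\|H-\Pi\|_2\ge c\,\theta(\ell/m)$ for $\Pi\in\{\Pi_0,\Pi_1\}$. Now (b) follows from (\ref{eq:low1})--(\ref{eq:A}). \qed

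\end{document}
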